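# Exponential families lie between two Gaussian experiments, up to O(d) observations

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** 62B15, 62F03.
**Keywords and phrases:** Exponential families, comparison of experiments, hypothesis testing.

In his discussion of Goldenshluger, Juditsky and Nemirovski [8], Agarwal [1] handles exponential families with a smooth and strongly convex log-partition function by trapping their saddle-point objective between two quadratics. Each quadratic is the objective of a Gaussian model. We ask whether the family itself is trapped between these two models, for all decision problems at once. In dimension $d$, we show that it is, at the price of $O(d)$ additional observations *whatever the sample size*, and that this order is optimal. One such comparison extends to samples far too small to estimate the parameter: reproducing $n\le d$ observations takes order $\sqrt{nd}$ Gaussian observations in the worst case.

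## 1. Setup

Let $P_\mu(d\omega)=\exp(\langle\mu,\omega\rangle-A(\mu))P(d\omega)$ be an exponential family on $\mathbb R^d$, and let $\mathcal P=(P_\mu)_{\mu\in\mathcal M}$ for an arbitrary set $\mathcal M\subseteq\mathbb R^d$. We use the conditions of [1] in the Euclidean form

$$\nabla^2A\preceq LI\quad\text{on }\mathbb R^d,\tag{1}$$

$$\nabla^2A\succeq\lambda I\quad\text{within distance }2/\sqrt L\text{ of }\mathcal M.\tag{2}$$

The measure $P$ may be discrete, and its coordinates may be dependent.

The two quadratics of [1] are $\langle\nabla A(y)-\nabla A(x),\phi\rangle+v|\phi|^2$, with $v=L$ and $v=\lambda$. They are the exact objectives of the experiments $\mathcal G_v=(\mathcal N(\nabla A(\mu),vI))_{\mu\in\mathcal M}$. We also consider $\mathcal H_v=(\mathcal N(v\mu,vI))_{\mu\in\mathcal M}$, whose log-partition function is $v|\mu|^2/2$.

Write $\mathcal E^n$ for $n$ independent observations from an experiment $\mathcal E=(E_\mu)$. Le Cam's deficiency [13] is

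$$\delta(\mathcal E,\mathcal F)=\inf_T\sup_{\mu\in\mathcal M}\mathrm{TV}(TE_\mu,F_\mu),$$

where $T$ ranges over Markov kernels. For losses in $[0,1]$, any risk attainable in $\mathcal F$ is attainable in $\mathcal E$ up to this error.

Throughout, $|\cdot|$ is the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. The operator norm is $\|\cdot\|$, and $\xi$ is a standard Gaussian vector. Distances between laws are in total variation. We will use three known facts.

* **Gaussian laws** [5]. The distance between $\mathcal N(a,\Lambda)$ and $\mathcal N(a,\Lambda')$ is at most $C\|\Lambda^{-1}\|\,|\Lambda-\Lambda'|$.
* **Sufficiency.** If $\omega_1,\dots,\omega_n\sim P_\mu$ and $Z\sim\mathcal N(s\mu,sI)$ are independent, then $Z+\sum_i\omega_i$ is sufficient. The whole collection can therefore be simulated from this sum.
* **Convex domination** [18, Theorem 1.1]. Call $X$ *sub-Gaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{|v|^2/2}$ for all $v$. Then $\mathbb E\varphi(X)\le\mathbb E\varphi(C\xi)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$, with an absolute constant $C$.

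## 2. Gaussian comparison and statistical guarantees

The comparison holds between any two families with ordered Fisher information, matched by either their natural or their mean parameters.

**Proposition 1.** *The following statements hold for all positive integers $n,k$.*

1. *Let $\mathcal Q=(Q_{\nu(\mu)})_{\mu\in\mathcal M}$ come from a second exponential family on $\mathbb R^d$, with log-partition function $B$. Suppose that $A$ satisfies (1) and (2), and that $B$ does so with $\nu(\mathcal M)$ in place of $\mathcal M$. Suppose also that one of the following holds throughout $\mathcal M$:*

   *(a) $\nu=\mu$ and $\nabla^2B(\nu)\preceq\nabla^2A(\mu)$;*

   *(b) $\nabla B(\nu)=\nabla A(\mu)$ and $\nabla^2B(\nu)\succeq\nabla^2A(\mu)$.*

   *Then, with $C$ depending only on $L/\lambda$,*
   $$\delta(\mathcal P^{n+k},\mathcal Q^n)\le C\sqrt{d/k}.$$

2. *Under (1) alone, with an absolute constant $C$,*
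   $$\delta(\mathcal H_L^{n+k},\mathcal P^n)\le C\,\frac{\sqrt{d\min(n,k)}}{k}.$$

3. *There is an absolute $c>0$ such that, for every large $d$, some family satisfying (1) and (2) with $\lambda=1$, $L=3$ and $\mathcal M=\mathbb R^d$ has*
   $$\delta(\mathcal H_L^N,\mathcal P^n)\ge c\quad\text{and}\quad\delta(\mathcal G_\lambda^N,\mathcal P^n)\ge c\qquad\text{whenever }n\le d,\ N\le c\sqrt{nd}.$$

Taking either family in the first claim to be Gaussian answers our question. If $R$ is the minimax risk for any loss in $[0,1]$, then for $n>k$,

$$R(\mathcal G_\lambda^{n+k})-C\sqrt{d/k}\ \le\ R(\mathcal P^n)\ \le\ R(\mathcal G_L^{n-k})+C\sqrt{d/k}.\tag{3}$$

The same holds with $\mathcal H_L$ on the left and $\mathcal H_\lambda$ on the right. No convexity of the hypotheses or of their images under $\nabla A$ is needed. In particular, (3) covers the nested alternatives raised at the end of [1].

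The second claim shows that an overhead of order $\min(d,\sqrt{nd})$ suffices for a small constant error. By the third, this order is sharp for all $n$ up to a constant multiple of $d$. At the upper end of that range, it also shows that the overhead $O(d)$ in the first claim cannot be reduced.

For fixed $d$, comparison through Fisher information is part of local asymptotic normality [13]. Exact comparison of exponential families is much more rigid, being tied to convolution factors [6]. Le Cam [12] and Mammen [15] measured the information in additional observations from a single model. Axelrod et al. [2] did so for exponential families, with a general bound whose constant depends on $d$ in an unspecified way. Non-asymptotic reductions are known from particular location models [14], as are Gaussian comparisons of posteriors in product models [20].

In growing dimension, Portnoy [17] showed that even one coordinate of the maximum likelihood estimator may need $n\gg d^2$ to be approximately normal. Bias correction [4, 11] reaches nearly linear dimension for the estimation of smooth functionals. Proposition 1 applies to every bounded loss, has no logarithmic factors, and gives an overhead that does not grow with $n$.

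## 3. Corrected log-partition functions of sub-Gaussian distributions

Rescale so that $L=1$, and write $m=\nabla A(\mu)$ and $V=\nabla^2A(\mu)$. By (1), $\omega-m$ is sub-Gaussian under $P_\mu$. Our errors will be expressed through

$$\epsilon_N=\frac{\sqrt d}{N^{3/2}}+\frac d{N^2}.$$

Constants in the first three lemmas are absolute. We begin by improving the elementary bound $Cd^{3/4}$ on a third moment tensor. The coupling in the proof follows an idea of Hua, Song and Tudose [9].

**Lemma 1.** *If $X$ is sub-Gaussian, then $|\mathbb EX^{\otimes3}|\le C\sqrt d$.*

*Proof.* After scaling by a constant, $\mathbb E\varphi(2X)\le\mathbb E\varphi(\xi)$ for all convex $\varphi$. Approximating $X$ by conditional expectations, we may assume that it takes finitely many values $x_i$, with probabilities $p_i>0$. Consider

$$J(a,v)=\mathbb E\ln\sum_ip_ie^{a_i+\langle v_i,\xi\rangle}-\sum_ip_i(a_i+\langle v_i,x_i\rangle).$$

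Since $\mathbb EX=0$, a common shift of all $(a_i,v_i)$ leaves $J$ unchanged. So restrict to $\sum_ip_i(a_i,v_i)=0$, and put $\varphi(x)=\max_i(a_i+\langle v_i,x\rangle)\ge0$. The last sum in $J$ is at most $\frac12\mathbb E\varphi(2X)$, so

$$J\ge\tfrac12\mathbb E\varphi(\xi)+\ln\min_ip_i.$$

Here $\mathbb E\varphi(\xi)$ is positively homogeneous in $(a,v)$ and vanishes only at zero. Hence $J$ has a minimizer.

At the minimizer, the probability weights $\pi_i(x)\propto p_ie^{a_i+\langle v_i,x\rangle}$ satisfy $\mathbb E\pi_i(\xi)=p_i$ and $\mathbb E[\xi\pi_i(\xi)]=p_ix_i$. Realize $X$ by choosing $x_i$ with probability $\pi_i(\xi)$. Then $Z=\xi-X$ is centered given $X$. Each $\pi_i$ is log-concave, so the conditional law of $Z$ satisfies $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ by the Brascamp–Lieb inequality [3].

Consequently $\Lambda=\operatorname{Cov}(Z\mid X)\preceq I$, and $\operatorname{Var}(\langle Z,HZ\rangle\mid X)\le4|H|^2$ for symmetric $H$. Cauchy–Schwarz gives $|\mathbb E[Z_jZZ^\top\mid X]|\le2$ for every $j$, so $|\mathbb EZ^{\otimes3}|\le2\sqrt d$. As $\operatorname{Cov}X\preceq I$, we also have $|\mathbb E[X\otimes\Lambda]|^2\le\mathbb E|\Lambda|^2\le d$. The result follows from

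$$0=\mathbb E\xi^{\otimes3}=\mathbb EX^{\otimes3}+3\operatorname{sym}\mathbb E[X\otimes\Lambda]+\mathbb EZ^{\otimes3}.\qquad\square$$

**Lemma 2.** *Let $X$ be sub-Gaussian.*

1. *Let $u=\beta+X/\sqrt N$ with $\beta$ fixed, and let $\Gamma=\operatorname{Cov}u$. Suppose that $\epsilon_N+|\beta|^2\le\epsilon\le c$ for a small enough $c$. Then*
   $$W(\xi):=\mathbb E_ue^{\langle u,\xi\rangle-|u|^2/2}=1+\langle\beta,\xi\rangle+\tfrac12(\langle\xi,\Gamma\xi\rangle-\operatorname{tr}\Gamma)+r(\xi),$$
   *where $r$, $\nabla r$ and $\nabla^2r$ have Gaussian $L^2$ norms at most $C\epsilon$.*

2. *Let $X_1,\dots,X_n$ be independent copies of $X$, with covariance $V\succeq\lambda I$, $\lambda\ge0$. Let $Z\sim\mathcal N(0,\Lambda)$ be independent of them, with $\Lambda\succeq sI$. Then the law of $Z+\sum_iX_i$ is within $C\sum_{j=0}^{n-1}\epsilon_{s+j\lambda}$ of $\mathcal N(0,\Lambda+nV)$.*

*Proof.*

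1. The Hermite component of $W$ of degree $j$ has squared norm
   $$|\mathbb Eu^{\otimes j}|^2/j!=\mathbb E\langle u,u'\rangle^j/j!,$$
   where $u'$ is an independent copy of $u$. Note that $|\beta|$, $|\Gamma|$ and $\sqrt d/N$ are at most $\sqrt\epsilon$.

   In degree two, $r$ retains only the tensor $\beta^{\otimes2}$, of norm at most $\epsilon$. In degree three, Lemma 1 gives
   $$|\mathbb Eu^{\otimes3}|\le C\sqrt d\,N^{-3/2}+3|\beta||\Gamma|+|\beta|^3\le C\epsilon.$$
   Conditioning on $X'$ shows that $\langle X,X'\rangle$ has $L^j$ norm at most $Cj\sqrt d$. Thus $\langle u,u'\rangle$ has $L^j$ norm at most $Cj\sqrt\epsilon$, and the component of degree $j$ has squared norm at most $(C\sqrt\epsilon)^j$. Taking up to two derivatives multiplies this by at most $j^2$. The sum over $j\ge4$ is at most $C\epsilon^2$.

2. The function $W$ is the density of $u+\xi$ relative to that of $\xi$. Apply the first claim, with $\beta=0$, to $X$ and to a Gaussian vector of the same covariance. In the presence of independent $\mathcal N(0,NI)$ noise, replacing one by the other therefore costs at most $C\epsilon_N$. (This is trivial if $\epsilon_N>c$.) Now replace the summands one at a time, as in [19]. After $j$ replacements, the Gaussian part has covariance at least $(s+j\lambda)I$. $\square$

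Given $Y\sim\mathcal N(\mu,\Sigma)$, the derivatives of $A$ at $Y$ are too biased for our purposes. We instead use those of

$$A_{\Sigma,z}(y)=\ln\int\exp\Big(\langle y,\omega\rangle-\tfrac12\langle\omega-z,\Sigma(\omega-z)\rangle\Big)P(d\omega),\tag{4}$$

where $z$ is a rough estimate of $m$. This quadratic tilt is familiar from stochastic localization [7]. The key fact is that $\nabla A_{\Sigma,z}$, which does not depend on $\mu$, acts on $Y$ like the linearization of $\nabla A$ at the unknown $\mu$.

**Lemma 3.** *Assume (1) with $L=1$. Let $Y\sim\mathcal N(\mu,\Sigma)$ with $I/(\kappa N)\preceq\Sigma\preceq I/N$, and put $\epsilon=\epsilon_N+|z-m|^2/N$.*

1. *There is an event $\mathcal A$ of probability at least $1-C\epsilon$ such that*
   $$\mathbb E\Big[\sqrt N\,|\nabla A_{\Sigma,z}(Y)-m-V(Y-\mu)|+|\nabla^2A_{\Sigma,z}(Y)-V|\ ;\ \mathcal A\Big]\le C\kappa N\epsilon.$$

2. *Let $0<t\le1$ and suppose that $V_t=(1-t)I+tV\succeq I/\kappa$. The map $\Theta(y)=(1-t)y+t\nabla A_{\Sigma,z}(y)$ is injective, and the law of $\Theta(Y)$ is within $C(1+\kappa^2tN)\epsilon$ of $\mathcal N((1-t)\mu+tm,\ V_t\Sigma V_t)$.*

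*Proof.* The bounds are trivial unless $\epsilon\le c$, which we assume.

1. Write $Y=\mu+\Sigma^{1/2}\xi$ and apply Lemma 2 to $u=\Sigma^{1/2}(\omega-z)$, where $\omega\sim P_\mu$. Then
   $$A_{\Sigma,z}(Y)=A(\mu)+\langle z,Y-\mu\rangle+\ln W(\xi).$$
   Put $w=W-1$, $\ell=\beta+\Gamma\xi$ and $f=\nabla\ln W-\ell$. Differentiation gives
   $$f=\Sigma^{1/2}\big(\nabla A_{\Sigma,z}(Y)-m-V(Y-\mu)\big),\qquad Df=\Sigma^{1/2}\big(\nabla^2A_{\Sigma,z}(Y)-V\big)\Sigma^{1/2}.$$
   On the other hand, $f=W^{-1}\nabla r-(1-W^{-1})\ell$.

   The functions $w$, $\nabla W$ and $\ell$ have $L^2$ norms at most $C\sqrt\epsilon$. So $\mathcal A=\{|w|\le1/2\}$ has probability at least $1-C\epsilon$. On this event,
   $$|f|\le2|\nabla r|+2|w||\ell|,\qquad|Df|\le2|\nabla^2r|+2|w||\Gamma|+4|\nabla W|(|\nabla r|+|\ell|).$$
   By Cauchy–Schwarz, $\mathbb E[|f|+|Df|;\mathcal A]\le C\epsilon$, which gives the claim.

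2. The Hessian of (4) is the covariance of a law equivalent to $P_\mu$, so it is positive definite whenever $V$ is. Thus $D\Theta\succ0$ everywhere and $\Theta$ is injective. With $K=t\Sigma^{-1/2}V_t^{-1}\Sigma^{-1/2}$, we have $\|K\|\le\kappa^2tN$ and
   $$\Theta(Y)=(1-t)\mu+tm+V_t\Sigma^{1/2}(\xi+Kf(\xi)).$$
   By a change of variables, the distance between the laws of $\xi+Kf(\xi)$ and $\xi$ is $\mathbb E(1-e^h)_+$, where
   $$h=-\langle\xi,Kf\rangle-\tfrac12|Kf|^2+\ln\det(I+KDf).$$
   Let $\partial^*F=\langle\xi,F\rangle-\operatorname{tr}DF$. Since $|\ln\det(I+E)-\operatorname{tr}E|\le|E|^2$ when $|E|\le1/2$, we always have
   $$(1-e^h)_+\le|\partial^*(Kf)|+2|Kf|+2|KDf|.$$
   On $\mathcal A$, the product rule gives
   $$|\partial^*(Kf)|\le2|\partial^*(K\nabla r)|+2|w||\partial^*(K\ell)|+4\|K\||\nabla W|(|\nabla r|+|\ell|).$$
   Gaussian integration by parts yields $\mathbb E(\partial^*F)^2\le\mathbb E|F|^2+\mathbb E|DF|^2$. Hence the last right-hand side has expectation at most $C\|K\|\epsilon$. The bounds on $f$, $Df$ and the probability of $\mathcal A^c$ finish the proof. $\square$

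We also need to estimate $V$ in Hilbert–Schmidt norm from $O(d)$ observations, where the sample covariance would require order $d^2$. We do so through self-consistent equations resembling the adaptive TAP equations [16].

**Lemma 4.** *Assume (1) and (2) with $L=1$, and let $\mu\in\mathcal M$, $\Delta=\sqrt{d/k}$ and $\sigma\in\{0,1\}$. Suppose we observe independent vectors $z$ and $Z$ with*
$$\mathbb E|z-m|^2\le\Delta^2,\qquad Z\sim\mathcal N(m,(I+\sigma V)/k).$$
*There is an estimator $\hat V$ with $\lambda I\preceq\hat V\preceq I$ and $\mathbb E\min(1,|\hat V-V|)\le C\Delta$, where $C$ depends only on $\lambda$.*

*Proof.* We may assume that $\Delta$ is small. Except with probability $C\Delta^2$, we have $|z-m|\le\lambda$. By (2), the equation $\nabla A(a)=z$ then has a unique solution, and $|a-\mu|\le|z-m|/\lambda\le1$. We work on this event. When there is no solution, the estimator is defined to be $I$.

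Put $\Sigma(H)=(H^{-2}+\sigma H^{-1})/k$. Let $(\hat y,\hat V)$ be a measurable minimizer of

$$\operatorname{res}(y,H)=\sqrt d\,|\nabla A_{\Sigma(H),z}(y)-Z|+|\nabla^2A_{\Sigma(H),z}(y)-H|$$

over $|y-a|\le1$ and $\lambda I\preceq H\preceq I$. The vector $y_*=\mu+V^{-1}(Z-m)$ has law $\mathcal N(\mu,\Sigma(V))$, and $(y_*,V)$ is feasible except with probability $C\Delta^2$. By Lemma 3, its residual $r_*$ satisfies $\mathbb E\min(1,r_*)\le C\Delta$. It remains to show that $|\hat V-V|\le Cr_*$ when $(y_*,V)$ is feasible.

For $|y-a|\le1$ and $0\preceq\Sigma\preceq CI/k$, the first two derivatives of (4) are the mean and covariance of the law

$$\rho\propto e^{-q}P_y,\qquad q=\tfrac12\langle\omega-z,\Sigma(\omega-z)\rangle.$$

Since $|\nabla A(y)-z|\le1$, we have $\mathbb E_yq\le C\Delta^2$. So $d\rho/dP_y$ is at most $2$ and is within $C\Delta$ of $1$ in $L^2(P_y)$. It follows that $\operatorname{Cov}\rho\succeq\lambda I/2$, and that unit linear forms in $\omega-z$ have bounded fourth moments under $\rho$. Diagonalizing a symmetric matrix $E$ now shows that $\langle\omega-z,E(\omega-z)\rangle$ has $L^2(\rho)$ norm at most $C\sqrt d\,|E|$. The same holds with the mean of $\rho$ in place of $z$.

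Move $(y,\Sigma)$ in a direction $(v,E)$. Up to a constant, the score is $\langle v,\omega\rangle-\frac12\langle\omega-z,E(\omega-z)\rangle$. By Cauchy–Schwarz, the mean of $\rho$ has derivative $(\operatorname{Cov}\rho)v+O(\sqrt d\,|E|)$. The derivative of its covariance has norm at most $C\sqrt d\,(|v|+\sqrt d\,|E|)$.

Integrate along the segment from $(y_*,\Sigma(V))$ to $(\hat y,\Sigma(\hat V))$. With $h=|\hat V-V|$, we have $|E|\le Ch/k$. Both endpoints have residual at most $r_*$, so

$$\tfrac\lambda2|v|\le2r_*/\sqrt d+C\sqrt d\,h/k,\qquad h\le2r_*+C\sqrt d\,|v|+Cdh/k.$$

Thus $h\le Cr_*+C\Delta^2h$, which gives $h\le Cr_*$ for small $\Delta$. $\square$

## 4. Conversions between experiments

For the first claim, we estimate the covariances from a preliminary sample and then convert the remaining data in one pass. For the second, we extract observations one at a time and recycle the data used for estimation.

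*Proof of Proposition 1.* In the first two claims we rescale to $L=1$.

**1.** Constants in this part depend on $\lambda$. Put $\Delta=\sqrt{d/k}$, which we may assume small. It suffices to attain error $C\Delta$ with $n+Ck$ observations, since $k$ can then be rescaled.

Write $m'=\nabla B(\nu)$ and $U=\nabla^2B(\nu)$. Call an estimator *accurate* if its error $e$ satisfies $\mathbb E\min(1,|e|)\le C\Delta$. Estimators of $V$ and $U$ are projected onto $\{\lambda I\preceq H\preceq I\}$, which does not increase their error.

We use four operations. In them $N\ge k$, and $S,S'$ are matrices between $I/C$ and $CI$ with accurate estimators $\hat S,\hat S'$ in the same range. All estimators are independent of the input. The distance between the actual and intended outputs, conditionally on the estimators, has expectation at most $C\Delta$.

(i) *From $\mathcal N(b,S/N)$ to $\mathcal N(b,S'/N)$, for unknown $b$, when $S\preceq S'$.* Add centered Gaussian noise of covariance $(\hat S'-\hat S)_+/N$. Taking the positive part is a Hilbert–Schmidt contraction, so the bound for Gaussian laws applies.

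(ii) *From $\mathcal N(\mu,S/N)$ to $\mathcal N((1-t)\mu+tm,V_tSV_t/N)$, and back, given an accurate estimator $z$ of $m$.* Apply the map $\Theta$ of Lemma 3 with $\Sigma=\hat S/N$, or its inverse, extended arbitrarily off its range. The error is at most $C(\Delta+|z-m|^2+|\hat S-S|)$. The same operation is available for $B$.

(iii) *From $N+k$ observations of $P_\mu$ to $\mathcal N(m,V/N)$, given an accurate $\hat V$.* Add Gaussian noise of covariance $(1/N-1/(N+k))\hat V$ to the sample mean. On the scale of the sum, this noise has covariance at least $\lambda kI$. By Lemma 2, the result is within
$$C\sum_{j\ge0}\epsilon_{\lambda(k+j)}\le C\Delta$$
of a Gaussian law with mean $m$. Its covariance differs from $V/N$ by at most $|\hat V-V|/N$.

(iv) *From $\mathcal N(\nu,(kI+nU)^{-1})$ to $Q_\nu^{\otimes n}$, given accurate estimators of $m'$ and $U$.* Apply (ii) for $B$, with $N=n+k$, $t=n/N$ and $S=((1-t)I+tU)^{-1}$, and multiply by $N$. This produces $\mathcal N(k\nu+nm',kI+nU)$. By Lemma 2, that law is within $C\Delta$ of the law of $Z+\sum_{i\le n}\omega_i$, where $Z\sim\mathcal N(k\nu,kI)$ and $\omega_i\sim Q_\nu$ are independent. Now use sufficiency.

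We next construct the estimators from $Ck$ observations. Let $z$ be the mean of $k$ of them. The mean of another $k$, plus $\mathcal N(0,I/k)$ noise, is within $C\Delta$ of $\mathcal N(m,(I+V)/k)$ by Lemma 2. Lemma 4 with $\sigma=1$ therefore gives an accurate $\hat V$.

In case (a), let $z'=\nabla B(a)$, with $a$ as in Lemma 4 (and $a=0$ if there is no solution). This is accurate for $m'$. Apply (iii), the inverse of (ii) with $t=1$ and $S=V^{-1}$, and then (i), all with $N=\lceil k/\lambda\rceil$. This turns $Ck$ fresh observations into $Y\sim\mathcal N(\mu,I/k)$. By Lemma 3, $\nabla^2B_{I/k,z'}(Y)$ is accurate for $U$.

In case (b), take $z'=z$. Operations (iii) and (i) produce $\mathcal N(m,I/k)$, and Lemma 4 for $B$ with $\sigma=0$ gives an accurate $\hat U$. In both cases the simulated Gaussian vector and $z$ are jointly within $C\Delta$ of the intended independent pair, so accuracy is preserved.

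Finally, let $N=n+\lceil k/\lambda\rceil$ and apply (iii) to $N+k$ fresh observations, obtaining $\mathcal N(m,V/N)$.

* In case (a), the inverse of (ii) gives $\mathcal N(\nu,V^{-1}/N)$, and $NV\succeq kI+nU$.
* In case (b), (i) gives $\mathcal N(m',U/N)$. The inverse of (ii) for $B$ then gives $\mathcal N(\nu,U^{-1}/N)$, and $NU\succeq kI+nU$.

In either case, (i) and (iv) complete the conversion. Every matrix $S,S'$ used is a Lipschitz function of $V$ and $U$, so it is accurately estimated by substitution. There are boundedly many operations, and their errors add up to $C\Delta$.

**2.** Here $\mathcal H_1^N$ is equivalent to one observation from $\mathcal N(\mu,I/N)$. We first show that, for $N\ge6$,

$$\delta(\mathcal H_1^N,\ \mathcal H_1^{N-1}\otimes\mathcal P)\le C\epsilon_N.\tag{5}$$

Put $s=N/3$. By sufficiency, we can split the observation into independent $Y_1,Y_2,Y_3\sim\mathcal N(\mu,I/s)$. Let $z=\nabla A(Y_1)$, and let $\hat V$ be the projection of $\nabla^2A_{I/s,z}(Y_2)$ onto $\{0\preceq H\preceq I\}$. By (1), $\mathbb E|z-m|^2/s\le d/s^2$. The first claim of Lemma 3 then gives

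$$\mathbb E\min(1,|\hat V-V|/s)\le C\epsilon_N.\tag{6}$$

Let $H=(s-1)I+V$ and $\hat H=(s-1)I+\hat V$, and condition on $Y_1,Y_2$. Apply the second claim of Lemma 3 with $t=1/s$ and $\kappa=2$. The law of

$$(s-1)Y_3+\nabla A_{I/s,z}(Y_3)$$

is within $C(\epsilon_s+|z-m|^2/s)$ of $\mathcal N((s-1)\mu+m,H^2/s)$.

Add centered Gaussian noise of covariance $\hat H-\hat H^2/s$, which is positive semidefinite because $0\preceq\hat H\preceq sI$. The resulting covariance differs from $H$ by at most $3|\hat V-V|$. Replacing it by $H$ therefore costs at most $C|\hat V-V|/s$.

By Lemma 2, $\mathcal N((s-1)\mu+m,H)$ is within $C\epsilon_N$ of the law of $Z+\omega$, where $Z\sim\mathcal N((s-1)\mu,(s-1)I)$ and $\omega\sim P_\mu$ are independent. Sufficiency turns this sum into the pair $(Z,\omega)$.

The intended law of the pair does not depend on $Y_1,Y_2$. Averaging the conditional errors and using (6), we find that the whole quadruple $(Y_1,Y_2,Z,\omega)$ is within $C\epsilon_N$ of the intended product law. Under that law, $sY_1+sY_2+Z\sim\mathcal N((N-1)\mu,(N-1)I)$, independently of $\omega$. This proves (5).

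The claim is trivial for $k<6$. Otherwise, iterate (5). With $x=\sqrt{d\min(n,k)}/k$, we obtain

$$\delta(\mathcal H_1^{n+k},\mathcal P^n)\le C\sum_{N=k+1}^{k+n}\epsilon_N\le C\min(n,k)\,\epsilon_k\le C(x+x^2).$$

Since a deficiency is at most one, the claim follows.

**3.** Take $P=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$. Then

$$P_\mu=(1-\pi)\mathcal N(\mu,I)+\pi\mathcal N(2\mu,2I),\qquad\pi=\frac1{1+e^{-|\mu|^2/2}}.$$

Hence $\nabla A(\mu)=(1+\pi)\mu$ and $\nabla^2A(\mu)=(1+\pi)I+\pi(1-\pi)\mu\mu^\top$. As $|\mu|^2e^{-|\mu|^2/2}<1$, we have $I\preceq\nabla^2A\preceq3I$.

Following Ingster's method [10], compare $\mu=0$ with $\mu$ uniform on $\{\pm n^{-1/4}d^{-1/2}\}^d$. Under the alternative, $|\mu|^2=n^{-1/2}$ and $\pi\ge\frac12+\frac1{10\sqrt n}$.

The events $\{|\omega_i|^2>3d/2\}$ identify the mixture components of all $n\le d$ observations, except with probability $Cde^{-d/C}$. The number drawn from the second component is binomial, with success probability $1/2$ under the null and $\pi$ under the alternative. For large $d$, the two hypotheses are therefore at distance at least an absolute $c_1>0$ in $\mathcal P^n$.

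In either $\mathcal H_3^N$ or $\mathcal G_1^N$, the standardized sufficient statistic has identity covariance. Under the alternative, its mean is a multiple of a uniform sign vector, with squared norm at most $4N/\sqrt n$. The $\chi^2$ divergence of this mixture from the null is at most

$$\cosh^d\!\Big(\frac{4N}{d\sqrt n}\Big)-1\le\exp\Big(\frac{8N^2}{nd}\Big)-1.$$

If $N\le c\sqrt{nd}$ with $c$ small, the two hypotheses are at distance at most $c_1/2$ in the Gaussian experiment. A kernel cannot increase this distance, so both deficiencies are at least $c_1/4$. $\square$

The example in the last part explains where the overhead comes from. In $\mathcal P$, the squared norm of the parameter can be read from the frequencies of the two components. A Gaussian observer has to recover it from $d$ noisy coordinates, and Fisher information does not register this difficulty.

The quadratic bounds of [1] thus reflect an ordering of the experiments themselves, up to an additive overhead. Three questions remain open here. First, our lower bound concerns $n\le d$, so the overhead may be smaller at a given $n\gg d$. Second, for samples smaller than $d$ we have found the cost of simulating the family from Gaussian data, but not the cost of the reverse conversion. Third, our kernels require derivatives of (4) and sampling conditionally on a sufficient statistic, and we make no claim about their computational cost.
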